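# A short proof of exact low-rank third-order tensor completion with tensor leverage scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor completion asks for a whole tensor when only some of its entries are given. Chen, Jiang, Hu, Yu and Ng showed that tubal nuclear norm minimization recovers any $n\times n\times n$ tensor of tubal-rank $r$, with high probability, from $O(rn^2\log^2 n)$ entries sampled according to its leverage scores. We give a short, elementary proof of their theorem. It replaces the independent batches of the golfing scheme by a leave-one-out recursion, and four concentration lemmas by one contraction estimate and one moment bound. These need only Parseval's identity and the Cauchy–Schwarz and Markov inequalities. The same proof shows that $O(rn^2\log n)$ entries suffice.

**Keywords:** Tensor completion; Leverage scores; Tensor singular value decomposition; Low-rank

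## 1. Introduction

The missing entries of an array can be inferred only if the array has some structure, and low rank is the most common choice. For a matrix $M$ observed on a set $\Omega$, the standard convex model is

$$
\min_X\ \|X\|_*\quad\text{s.t.}\quad X_{ij}=M_{ij},\ (i,j)\in\Omega, \tag{1}
$$

where $\|X\|_*$ is the sum of the singular values of $X$.

Candès and Recht [1] and Candès and Tao [2] proved that (1) recovers incoherent matrices from uniform samples. Gross [3] and Recht [4] shortened the analysis by the golfing scheme, which splits the sample into independent batches and applies the noncommutative Bernstein inequality to each. Chen [5] removed the joint incoherence condition by tracking row and column norms. Chen, Bhojanapalli, Sanghavi and Ward [6] then recovered any $n\times n$ matrix of rank $r$ from $O(nr\log^2n)$ entries, sampling each entry in proportion to the sum of its row and column leverage scores.

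For uniform sampling, the second logarithm was recently removed. Hariri [7] uses a cumulant expansion of trace moments and a count of index patterns. Yan et al. [8] use U-statistics, auxiliary batches and a noncommutative Rosenthal inequality. Hariri [9] also obtains one logarithm for a product rule built from the leverage scores, and leaves the additive rule of [6] open [9, Sect. 1.4].

For third-order tensors, we work with the tensor singular value decomposition (t-SVD) [10] and the tubal nuclear norm (TNN) model

$$
\min_{\mathcal X}\ \|\mathcal X\|_{\rm TNN}\quad\text{s.t.}\quad \mathcal X_{ijk}=\mathcal M_{ijk},\ (i,j,k)\in\Omega. \tag{2}
$$

Zhang and Aeron [11] analyzed (2) for incoherent tensors, and Wang, Jin and Li [12] studied coherent ones. Chen, Jiang, Hu, Yu and Ng [13, Theorem 1] extended the guarantee of [6] to (2). Their proof, like that of [6], combines golfing with four Bernstein-type lemmas. These give a near-isometry on the tangent space, a spectral bound, a row and column bound, and an entrywise bound.

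This paper gives a simpler proof of the theorem of [13]. Its contributions are as follows.

- We correct the residual at each entry using the sample with that entry left out. This step contracts a single seminorm, by the product rule and Cauchy–Schwarz. No sample splitting, matrix concentration inequality or combinatorial count is needed.
- The same contraction yields uniqueness, so no near-isometry estimate is needed. The tensor structure adds no work, because no tensor entry occurs twice in a row or column of the block circulant matrix.
- The resulting theorem is stronger. It has one logarithm instead of two and no separate lower bound on the sampling probabilities. Its matrix case answers the question left open in [9].

Several ingredients come from earlier work. Successive correction of a residual is from [1–4], and leverage-weighted row and column norms are from [5,6]. A moment order inversely proportional to the degree is used in [2,7,8]. The closest relative of our recursion is the distinct-label U-statistic of [8], which also prevents a sample from interacting with itself. Ding and Chen [14] use leave-one-out sequences in a different way, to analyze an iteration run on the full sample. The identities in Appendix A are variants of standard facts about Bernoulli variables [15,16]. Our use of them is modeled on the Fock space estimates by row and column norms in [17], and a related operator argument appears in [7, Lemma A.1]. Liftings with no repeated entry in a row or column also appear in Hankel matrix completion [18].

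Sect. 2 fixes the notation. Sect. 3 states the theorem and derives it from two lemmas, and Sect. 4 concludes. The appendices prove the lemmas.

## 2. Notations and preliminaries

Tensors are real and are written in calligraphic letters. For matrices, $\|\cdot\|$ is the spectral norm and $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$, so that $|\langle X,Y\rangle|\le\|X\|\,\|Y\|_*$. The polar factor of a matrix with compact SVD $A\Sigma B^\top$ is $AB^\top$, and that of the zero matrix is zero. We write $e_u$ for a standard basis vector and $|x|$ for the Euclidean norm. For a random scalar or vector $f$, we put $\|f\|_2=(\mathbb E|f|^2)^{1/2}$.

**Definition 1** (Block circulant matrix [10]). For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, the matrix $\operatorname{bcirc}(\mathcal A)$ has rows $(i,\alpha)$ and columns $(j,\beta)$, where $\alpha,\beta\in\mathbb Z/n_3\mathbb Z$. Its entry at that position is $\mathcal A_{ijk}$ with $k\equiv\alpha-\beta+1 \pmod{n_3}$. We call $(i,j,k)$ the *label* of the position.

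The positions in any one row have distinct labels, and so do those in any one column.

**Definition 2** (T-product, transpose and identity [10]). These are determined by

$$
\operatorname{bcirc}(\mathcal A*\mathcal B)=\operatorname{bcirc}(\mathcal A)\operatorname{bcirc}(\mathcal B),\qquad
\operatorname{bcirc}(\mathcal A^\top)=\operatorname{bcirc}(\mathcal A)^\top,\qquad
\operatorname{bcirc}(\mathcal I)=I.
$$

**Definition 3** (Reduced t-SVD [10,11]). The reduced t-SVD of a tensor of tubal-rank $r$ is $\mathcal M=\mathcal U*\mathcal S*\mathcal V^\top$. Here $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ satisfy $\mathcal U^\top*\mathcal U=\mathcal V^\top*\mathcal V=\mathcal I$, and $\mathcal S\in\mathbb R^{r\times r\times n_3}$ has diagonal frontal slices.

**Definition 4** (Tubal nuclear norm [11]). We put $\|\mathcal A\|_{\rm TNN}=\|\operatorname{bcirc}(\mathcal A)\|_*$.

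The unitary discrete Fourier transform block diagonalizes $\operatorname{bcirc}(\mathcal A)$ [10]. This norm is therefore the sum of the nuclear norms of the Fourier slices, which is the definition used in [13].

## 3. Main results

Fix $\mathcal M\in\mathbb R^{n_1\times n_2\times n_3}$ of tubal-rank $r\ge1$, with reduced t-SVD $\mathcal U*\mathcal S*\mathcal V^\top$. Put

$$
d=(n_1+n_2)n_3\ge2 .
$$

**Definition 5** (Tensor leverage scores [13]). The scores of the $i$-th tensor row and the $j$-th tensor column are

$$
\mu_i=\frac{n_1}{r}\sum_{l,k}\mathcal U_{ilk}^2,\qquad \nu_j=\frac{n_2}{r}\sum_{l,k}\mathcal V_{jlk}^2 .
$$

**Theorem 1.** *Let $C=2\cdot10^5$. Suppose that the indices $(i,j,k)$ are included in $\Omega$ independently, with probabilities*

$$
p_{ijk}\ge\min\Big\{C\Big(\frac{\mu_ir}{n_1}+\frac{\nu_jr}{n_2}\Big)\log d,\ 1\Big\}. \tag{3}
$$

*Then, with probability at least $1-d^{-10}$, the only minimizer of (2) is $\mathcal M$.*

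**Remark 1.** Theorem 1 of [13] asserts unique recovery with probability at least $1-5(n_1+n_2)^{-10}$ when, for a universal constant $c_0$,

$$
p_{ijk}\ge\min\Big\{c_0\frac{(\mu_i+\nu_j)r\log^2d}{\min\{n_1,n_2\}},\,1\Big\}
\quad\text{and}\quad
p_{ijk}\ge\frac{8}{\min\{n_1,n_2\}^8n_3^{11}} .
$$

For $c_0=3\cdot10^5$ we have $c_0\log d\ge c_0\log 2\ge C$, so the first condition alone implies (3). Also $d^{-10}\le(n_1+n_2)^{-10}$. Hence that theorem follows in full, for all $n_1,n_2,n_3$.

**Remark 2.** For $n_3=1$, condition (3) is the additive rule of [6] with a single logarithm.

Since $\sum_i\mu_i=n_1$ and $\sum_j\nu_j=n_2$, equality in (3) gives an expected sample size of at most $Cr(n_1+n_2)n_3\log d$.

### 3.1. Proof of Theorem 1

The proof has two parts: **(i)** a deterministic criterion for unique recovery, and **(ii)** a recursion that meets the criterion with high probability.

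Let $M,U,V$ be the block circulant matrices of $\mathcal M,\mathcal U,\mathcal V$. Then $P=UU^\top$ and $Q=VV^\top$ are orthogonal projections, and $M=PMQ$. The polar factor $E$ of $M$ therefore satisfies $E=PEQ$.

The matrix $M$ has at most $d^2/4$ positions $(u,v)$. We call a position *observed* if its label lies in $\Omega$. If $(u,v)$ has label $(i,j,k)$, then Definitions 1 and 5 give

$$
|Pe_u|^2=\frac{\mu_ir}{n_1},\qquad |Qe_v|^2=\frac{\nu_jr}{n_2}. \tag{4}
$$

For matrices of the size of $M$, define the complementary orthogonal projections

$$
\mathcal P_TW=PW+WQ-PWQ,\qquad \mathcal P_{T^\perp}W=(I-P)W(I-Q).
$$

Finally, set $s=\lceil44\log_2d\rceil$.

**Definition 6** (Reducible matrix). A matrix $W_0$ is *reducible on $\Omega$* if there are matrices $W_1,\dots,W_s$ such that, for $1\le t\le s$, we have $\|W_t\|\le4^{-t}$ and $W_t$ agrees with $\mathcal P_TW_{t-1}$ at every unobserved position.

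**Proposition 1.** *If $E$ and all the matrices $2^{-s}e_ue_v^\top$ are reducible on $\Omega$, then $\mathcal M$ is the only minimizer of (2).*

*Proof.* Let $\mathcal X\ne\mathcal M$ be feasible. Then $H=\operatorname{bcirc}(\mathcal X-\mathcal M)$ is nonzero and vanishes at the observed positions. Put

$$
\Delta=\tfrac13\|\mathcal P_{T^\perp}H\|_*+4^{-s}\|\mathcal P_TH\|_*>0 .
$$

For a sequence as in Definition 6,

$$
\langle W_{t-1},\mathcal P_TH\rangle=\langle\mathcal P_TW_{t-1},H\rangle=\langle W_t,H\rangle
=\langle W_t,\mathcal P_TH\rangle+\langle W_t,\mathcal P_{T^\perp}H\rangle .
$$

Summing over $t$ shows that every reducible $W_0$ satisfies

$$
|\langle W_0,\mathcal P_TH\rangle|\le\Delta. \tag{5}
$$

Taking $W_0=2^{-s}e_ue_v^\top$ bounds every entry of $\mathcal P_TH$ in absolute value by $2^s\Delta$. Hence $4^{-s}\|\mathcal P_TH\|_*\le d^22^{-s}\Delta\le\Delta/3$, and the definition of $\Delta$ gives $\|\mathcal P_{T^\perp}H\|_*\ge2\Delta$.

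Let $E'$ be the polar factor of $\mathcal P_{T^\perp}H$. Since $E=PEQ$ and $E'=(I-P)E'(I-Q)$, we have $\|E+E'\|\le1$. Using (5) with $W_0=E$, we obtain

$$
\|M+H\|_*\ge\langle E+E',M+H\rangle
=\|M\|_*+\langle E,\mathcal P_TH\rangle+\|\mathcal P_{T^\perp}H\|_*
\ge\|M\|_*+\Delta .\qquad\square
$$

We turn to part (ii). Put

$$
K=2500s,\qquad a_u=\max\{|Pe_u|^2,2^{-s}\},\qquad b_v=\max\{|Qe_v|^2,2^{-s}\}.
$$

Since $44\le s\le65\log d$, we have $K\le C\log d$ and $K2^{-s}<1$. Raise to $K2^{-s}$ every sampling probability below that value. Under the natural coupling, this changes $\Omega$ with probability at most

$$
\tfrac14d^2K2^{-s}=625\,d^2s\,2^{-s}. \tag{6}
$$

We use the raised probabilities from now on and add (6) to the failure probability at the end. By (3) and (4), the label $g$ of any position $(u,v)$ now satisfies

$$
p_g=1\qquad\text{or}\qquad p_g\ge K\max\{a_u,b_v\}. \tag{7}
$$

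Let $\delta_g$ be the indicator of $g\in\Omega$. All random variables below are functions of $\Omega$. Each is a unique multilinear polynomial in those $\delta_g$ for which $p_g<1$, and its *degree* is the degree of this polynomial. The degree of a random vector or matrix is the largest degree of its entries.

For a random matrix $W$ of the size of $M$, define the leave-one-out step

$$
(\mathcal LW)_{uv}=\Big(1-\frac{\delta_g}{p_g}\Big)\cdot\Big[(\mathcal P_TW)_{uv}\Big]_{\delta_g=0},
\qquad g\text{ the label of }(u,v). \tag{8}
$$

This entry is zero when $p_g=1$. The map $\mathcal L$ is linear and raises the degree by at most one. At an unobserved position $\delta_g=0$, so $\mathcal LW$ agrees there with $\mathcal P_TW$. It remains to show that the iterates of $\mathcal L$ are small.

**Definition 7** (Low-degree seminorms). For a random matrix $X$ of any size, including a row, a column or a scalar, let

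$$
\|X\|_{(s)}=\sup\ \mathbb E[f^\top Xh],
$$

where $f$ and $h$ range over random vectors of degree at most $s$ with $\|f\|_2,\|h\|_2\le1$. For $W$ of the size of $M$, let

$$
N(W)=\max\Big\{\|W\|_{(s)},\ \max_u\frac{\|e_u^\top WQ\|_{(s)}}{\sqrt{a_u}},\ \max_v\frac{\|PWe_v\|_{(s)}}{\sqrt{b_v}}\Big\}.
$$

The seminorm $\|\cdot\|_{(s)}$ is invariant under transposition. For deterministic matrices $A$ and $B$, the definition gives

$$
\|A\|_{(s)}=\|A\|,\qquad \|AXB\|_{(s)}\le\|A\|\,\|X\|_{(s)}\,\|B\|. \tag{9}
$$

We need two lemmas, both proved in Appendix B.

**Lemma 1.** *Under (7), every random matrix $W$ of the size of $M$ satisfies $N(\mathcal LW)\le\frac18N(W)$.*

**Lemma 2.** *If a random matrix $X$ of the size of $M$ has degree at most $t$, where $1\le t\le s$, then*

$$
\mathbb P\big[\|X\|>2^t\|X\|_{(s)}\big]\le d\,2^{-s}.
$$

Let $W_0$ be one of the matrices in Proposition 1. Then $N(W_0)\le1$. For $E$ this follows from $E=PEQ$ and $\|E\|\le1$. For $2^{-s}e_ue_v^\top$ it holds because all the weights are at least $2^{-s}$.

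Set $W_t=\mathcal L^tW_0$. This matrix has degree at most $t$, and Lemma 1 gives $\|W_t\|_{(s)}\le8^{-t}$. By Lemma 2,

$$
\mathbb P\big[\|W_t\|>4^{-t}\big]\le d\,2^{-s}\qquad(1\le t\le s).
$$

There are at most $d^2$ choices of $W_0$ and $s$ choices of $t$. So the hypothesis of Proposition 1 fails with probability at most $d^3s2^{-s}$. Adding (6), the probability that recovery fails is at most

$$
(d^3+625d^2)\,s\,2^{-s}\le d^{12}\,2^{-s/2}\le d^{-10},
$$

where we used $d+625\le d^{10}$ and $s\le2^{s/2}$. This proves Theorem 1. $\square$

## 4. Concluding remarks

We have proved the recovery theorem of [13] by elementary means, with one logarithm fewer. Golfing needs a fresh batch at every step because its concentration bounds apply only to a residual independent of that batch. Lemma 1 holds for every random residual, so one sample serves for all steps. This removes both the batches and the second logarithm. We have not tried to optimize the constant $C$.

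## Appendix A. Difference operators

For a label $g$ and a random scalar or vector $F$, let

$$
D_gF=F|_{\delta_g=1}-F
$$

be the change caused by adding $g$ to the sample. The operator $D_g$ does not raise the degree, and $D_g=0$ if $p_g=1$. We use three facts.

*Product rule.* For scalars $F$ and $G$, expanding $(F+D_gF)(G+D_gG)$ gives

$$
D_g(FG)=(D_gF)\,G+F\,(D_gG)+(D_gF)(D_gG). \tag{A.1}
$$

*Summation by parts.* For scalars $F$ and $G$,

$$
\mathbb E\Big[\Big(1-\frac{\delta_g}{p_g}\Big)\,G|_{\delta_g=0}\,F\Big]=-\mathbb E[G\,D_gF]. \tag{A.2}
$$

If $p_g=1$, both sides vanish. Otherwise, condition on all the other indicators and let subscripts denote the value of $\delta_g$. Both sides then equal $(1-p_g)G_0(F_0-F_1)$.

*Degree bound.* If the scalar or vector $F$ has degree at most $s$, then

$$
\sum_gp_g\|D_gF\|_2^2\le s\|F\|_2^2. \tag{A.3}
$$

To see this, expand $F=\sum_{|J|\le s}c_J\chi_J$ in the orthonormal basis

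$$
\chi_J=\prod_{g\in J}\frac{\delta_g-p_g}{\sqrt{p_g(1-p_g)}},\qquad J\subseteq\{g:p_g<1\}.
$$

For $p_g<1$ we have

$$
D_gF=\frac{1-\delta_g}{\sqrt{p_g(1-p_g)}}\sum_{J\ni g}c_J\chi_{J\setminus\{g\}},
\qquad\text{so}\qquad
p_g\|D_gF\|_2^2=\sum_{J\ni g}|c_J|^2 .
$$

Summing over $g$ counts each $J$ at most $s$ times, which proves (A.3).

## Appendix B. Proof of technical lemmas

### B.1. Proof of Lemma 1

By homogeneity, it suffices to assume $N(W)\le1$ and prove $N(\mathcal LW)\le1/8$. Put $Z=\mathcal P_TW$. Then

$$
\begin{aligned}
Ze_v&=PWe_v+(I-P)W(Qe_v),\\
e_u^\top Z&=e_u^\top WQ+(e_u^\top P)W(I-Q),\\
Z_{uv}&=(e_u^\top P)(PWe_v)+(e_u^\top WQ)(Qe_v)-(e_u^\top P)W(Qe_v).
\end{aligned}
$$

Applying (9) to each term gives

$$
\|Ze_v\|_{(s)}\le2\sqrt{b_v},\qquad
\|e_u^\top Z\|_{(s)}\le2\sqrt{a_u},\qquad
\|Z_{uv}\|_{(s)}\le3\sqrt{a_ub_v}. \tag{B.1}
$$

Write $D_{uv}$ for $D_g$, where $g$ is the label of $(u,v)$, and put $\varepsilon=\sqrt{s/K}=1/50$. Labels within a row or column are distinct. So (7) and (A.3) give, for every $F$ of degree at most $s$,

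$$
\sum_ua_u\|D_{uv}F\|_2^2\le\varepsilon^2\|F\|_2^2\ \ \text{for each }v,\qquad
\sum_vb_v\|D_{uv}F\|_2^2\le\varepsilon^2\|F\|_2^2\ \ \text{for each }u. \tag{B.2}
$$

Let $f,h$ be test vectors as in Definition 7. By (8), (A.2) and (A.1),

$$
-\mathbb E[f^\top(\mathcal LW)h]=\sum_{u,v}\mathbb E[Z_{uv}D_{uv}(f_uh_v)]=S_1+S_2+S_3,
$$

where

$$
S_1=\sum_{u,v}\mathbb E[(D_{uv}f_u)Z_{uv}h_v],\quad
S_2=\sum_{u,v}\mathbb E[f_uZ_{uv}(D_{uv}h_v)],\quad
S_3=\sum_{u,v}\mathbb E[(D_{uv}f_u)Z_{uv}(D_{uv}h_v)].
$$

Each factor beside $Z_{uv}$ has degree at most $s$, so (B.1) can be applied to these sums. Put $x_{uv}=\|D_{uv}f_u\|_2$ and $y_{uv}=\|D_{uv}h_v\|_2$. Applying (B.2) to each $f_u$ and each $h_v$ gives

$$
\sum_{u,v}b_vx_{uv}^2\le\varepsilon^2,\qquad\sum_{u,v}a_uy_{uv}^2\le\varepsilon^2. \tag{B.3}
$$

*The first term of $N$.* For each $v$, test the column $Ze_v$ against the vector $(D_{uv}f_u)_u$ and the scalar $h_v$. This gives

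$$
|S_1|\le\sum_v2\sqrt{b_v}\,\Big(\sum_ux_{uv}^2\Big)^{1/2}\|h_v\|_2 . \tag{B.4}
$$

By Cauchy–Schwarz and (B.3), $|S_1|\le2\varepsilon$. The same argument with rows gives $|S_2|\le2\varepsilon$. The entry bound in (B.1) gives

$$
|S_3|\le3\sum_{u,v}\big(\sqrt{b_v}\,x_{uv}\big)\big(\sqrt{a_u}\,y_{uv}\big)\le3\varepsilon^2 .
$$

Hence $\|\mathcal LW\|_{(s)}\le4\varepsilon+3\varepsilon^2$.

*The other two terms of $N$.* Fix $v$. To bound $\|P(\mathcal LW)e_v\|_{(s)}$, it suffices to consider $f=Pf$ and $h$ supported on coordinate $v$. Then $f_u=(Pe_u)^\top f$, so $x_{uv}\le\sqrt{a_u}\,\|D_{uv}f\|_2$. Applying (B.2) to the vector $f$ gives $\sum_ux_{uv}^2\le\varepsilon^2$. Thus (B.4) yields $|S_1|\le2\varepsilon\sqrt{b_v}$. The entry bound in (B.1), Cauchy–Schwarz and (B.3) yield

$$
|S_2|+|S_3|\le3\sqrt{b_v}\sum_u\big(\|f_u\|_2+x_{uv}\big)\sqrt{a_u}\,y_{uv}\le3(1+\varepsilon)\varepsilon\sqrt{b_v}.
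$$

Therefore $\|P(\mathcal LW)e_v\|_{(s)}\le(5\varepsilon+3\varepsilon^2)\sqrt{b_v}$. Exchanging rows and columns gives $\|e_u^\top(\mathcal LW)Q\|_{(s)}\le(5\varepsilon+3\varepsilon^2)\sqrt{a_u}$.

Altogether, $N(\mathcal LW)\le5\varepsilon+3\varepsilon^2<1/8$. $\square$

### B.2. Proof of Lemma 2

If $h$ has degree at most $s-t$, then $f=Xh$ has degree at most $s$. Testing $X$ against $f$ and $h$ gives $\|Xh\|_2\le\|X\|_{(s)}\|h\|_2$. The same holds for $X^\top$.

Let $m=\lfloor s/t\rfloor$, so that $s/2\le mt\le s$. Let $Y=\cdots XX^\top X$ be the alternating product with $m$ factors. Applying the preceding bound $m$ times, starting from the constant vector $e_v$, gives $\|Ye_v\|_2\le\|X\|_{(s)}^m$. Since $Y^\top Y=(X^\top X)^m$,

$$
\mathbb E\|X\|^{2m}\le\mathbb E\operatorname{trace}(Y^\top Y)=\sum_v\|Ye_v\|_2^2\le d\,\|X\|_{(s)}^{2m}.
$$

If $\|X\|_{(s)}=0$, then $X=0$ almost surely. Otherwise, Markov's inequality bounds the probability in the lemma by $d\,2^{-2mt}\le d\,2^{-s}$. $\square$

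## References

[1] E.J. Candès, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009) 717–772.

[2] E.J. Candès, T. Tao, The power of convex relaxation: near-optimal matrix completion, IEEE Trans. Inf. Theory 56 (2010) 2053–2080.

[3] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory 57 (2011) 1548–1566.

[4] B. Recht, A simpler approach to matrix completion, J. Mach. Learn. Res. 12 (2011) 3413–3430.

[5] Y. Chen, Incoherence-optimal matrix completion, IEEE Trans. Inf. Theory 61 (2015) 2909–2923.

[6] Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015) 2999–3034.

[7] E. Hariri, Optimal matrix completion, arXiv:2611.40571, 2026.

[8] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894, 2026.

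[9] E. Hariri, Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139, 2026.

[10] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[11] Z. Zhang, S. Aeron, Exact tensor completion using t-SVD, IEEE Trans. Signal Process. 65 (2017) 1511–1526.

[12] A. Wang, Z. Jin, X. Li, Coherent low-tubal-rank tensor completion, in: 4th IAPR Asian Conference on Pattern Recognition, 2017, pp. 518–523.

[13] X. Chen, T.-X. Jiang, Y. Hu, J. Yu, M.K. Ng, Adaptive sampling with tensor leverage scores for exact low-rank third-order tensor completion, Appl. Math. Model. 138 (2025) 115744.

[14] L. Ding, Y. Chen, Leave-one-out approach for matrix completion: primal and dual analysis, IEEE Trans. Inf. Theory 66 (2020) 7274–7301.

[15] N. Privault, Stochastic analysis of Bernoulli processes, Probab. Surv. 5 (2008) 435–483.

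[16] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[17] U. Haagerup, G. Pisier, Bounded linear operators between C\*-algebras, Duke Math. J. 71 (1993) 889–925.

[18] Y. Chen, Y. Chi, Robust spectral compressed sensing via structured matrix completion, IEEE Trans. Inf. Theory 60 (2014) 6576–6601.
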